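# Global convergence in the trust game with binary reputations or cutoff buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

Reputation systems allow strangers to trade even though a seller can keep the payment and deliver nothing. Masuda and Nakamura modeled such a market by a trust game with binary seller reputations. They proved that its cooperative equilibrium is locally stable under the replicator dynamics, and they studied the global dynamics by simulation. We prove that, for all parameter values and adaptation rates, every trajectory converges to a Nash equilibrium, provided that unconditional buyers, discriminators, non-buyers, and both seller types are initially present. Above the cooperation threshold, almost all these trajectories reach the cooperative or the uncooperative equilibrium. The others reach a saddle, which is a Nash equilibrium absent from the earlier classification. We also classify the equilibria of every finite rating system whose scores have distinct likelihood ratios. Convergence extends to these systems if all cutoff strategies and both seller types are initially present, and either buyers use only cutoffs or an explicit separation condition on the scores holds. Finally, under binary image scoring, the relative volume of the cooperative basin tends to one as the errors vanish.

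## Introduction

A buyer in an online market usually pays before seeing the goods and rarely meets the same seller again. The seller is therefore tempted to cheat, and the expectation of cheating can destroy the market [1]. Public records counter this temptation by making future sales depend on present conduct [2, 3]. They do so only while enough buyers consult them. When sellers become honest, buyers gain by ignoring bad records, and cheating becomes profitable again. It is not obvious that this feedback ever settles.

Masuda and Nakamura [4] studied it in a trust game with separate populations of buyers and sellers, in which each seller has a good or bad reputation. Their main result, Proposition 2 of [4], lists Nash equilibria and proves the local asymptotic stability of a cooperative one. They raised the possibility of periodic or chaotic attractors and found none numerically. They also estimated the attractive basins numerically.

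Later studies changed the model. Lim and Masuda [5] analyzed a multiplayer trust game without reputations, whose dynamics are planar and can approach a heteroclinic cycle. Chiba-Okabe and Plotkin [6] studied binary reputations when buyers respond optimally at once and only sellers evolve. To our knowledge, the global behavior of the four-dimensional system of [4] has remained unproved.

Three questions arise. Can buyers and sellers oscillate forever? Does the answer depend on there being only two scores? When cooperation and its absence are both stable, which has the larger basin?

Our main result, Proposition 3, upgrades the local theorem of [4] to convergence of every trajectory that initially contains all cutoff strategies and both seller types. It also covers any number of scores with distinct likelihood ratios, if buyers use only cutoffs or if a separation condition holds. Proposition 2 identifies the possible limits. Proposition 4 answers the third question for binary reputations with small errors.

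## Model

### Trust game

In each round, buyers and sellers from two infinite populations are paired at random. Without a purchase, both players receive 0. After a purchase, a cooperating seller (C) and the buyer each receive $r$, where $0<r<1$. A defecting seller (D) receives 1 and leaves the buyer with $-1$. The fraction of C sellers is $x$.

### Rating systems

Each seller has a record from a finite set. Each record displays one of $n\ge2$ scores, and every score is displayed by some record. The record changes only after a purchase, according to an irreducible stochastic matrix $M_{\rm C}$ or $M_{\rm D}$ that depends on the seller's type.

Let $a_k>0$ and $d_k>0$ be the stationary probabilities of score $k$ under $M_{\rm C}$ and $M_{\rm D}$. We assume throughout that the likelihood ratios $\lambda_k=d_k/a_k$ are distinct. We label the scores so that $\lambda_1<\dots<\lambda_n$, which makes score 1 the best.

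In [4], the record is the latest rating. A fraction $\theta$ of buyers rate the seller's action (image scoring), and the others always intend to give a good rating. The scoring type is independent of the buyer's strategy, and a rating is reversed with probability $0<\mu<1/2$. For $0<\theta\le1$, this is the case $n=2$ with
$$
(a_1,a_2)=(1-\mu,\mu),\qquad (d_1,d_2)=(c_2,c_1),\tag{1}
$$
where $c_1=\theta(1-\mu)+(1-\theta)\mu$ and $c_2=1-c_1$.

### Strategies

A buyer's strategy is a set $S\subset\{1,\dots,n\}$. The buyer purchases with probability $1-\epsilon$ if the score is in $S$ and with probability $\epsilon$ otherwise, where $0<\epsilon<1/2$. The *cutoff strategies* are $S_k=\{1,\dots,k\}$ for $0\le k\le n$. When $n=2$, the strategies $S_0$, $S_1$, $S_2$, and $\{2\}$ are called NoBuy, Disc, Buy, and AntiDisc in [4].

Let $y_S$ be the frequency of $S$, and put
$$
p_k=\sum_{S\ni k}y_S,\qquad b_k=\epsilon+(1-2\epsilon)p_k .
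$$
Thus $b_k$ is the probability of a sale at score $k$. The replicator dynamics [7] are
$$
\dot y_S=y_S\Big(P_S-\sum_{S'}y_{S'}P_{S'}\Big),\qquad 
\dot x=\kappa x(1-x)(P_{\rm C}-P_{\rm D}),\tag{2}
$$
where $\kappa>0$ is the relative adaptation rate of sellers. As in [4], the payoffs $P$ are long-run averages at a fixed state $(y,x)$. A state is a *Nash equilibrium* if every strategy in use earns the largest payoff available to its role at that state.

## Results

### Payoffs

The following formulas extend Proposition 1 of [4]. A related steady-state calculation for binary ratings appears in [8].

**Proposition 1:** The payoffs are
$$
P_{\rm C}=\frac{r}{\sum_k a_k/b_k},\qquad P_{\rm D}=\frac1{\sum_k d_k/b_k},\tag{3}
$$
$$
P_S=\sum_k\big[\epsilon+(1-2\epsilon)\mathbf 1_{k\in S}\big]\frac{a_k}{b_k}\big[xP_{\rm C}-\lambda_k(1-x)P_{\rm D}\big].\tag{4}
$$

### Proof of Proposition 1

Let $B$ be the diagonal matrix of the sale probabilities at the different records. The record of a C seller has the irreducible transition matrix $I+B(M_{\rm C}-I)$ per round. If $\pi M_{\rm C}=\pi$, then $\pi B^{-1}$ is invariant under this matrix. Hence the fraction of time spent at score $k$ is $(a_k/b_k)/\sum_l(a_l/b_l)$. The same holds for D with $d$ in place of $a$. Averaging the one-round payoffs over these distributions gives Eqs. (3) and (4). ∎

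### Nash equilibria

Write
$$
q=\frac{P_{\rm C}}{P_{\rm D}},\qquad z=\log\frac{x}{1-x},\qquad w=qe^z,\qquad \alpha_k=(1-2\epsilon)a_k .
$$
For $0<x<1$ and $k\notin S$, we have
$$
P_{S\cup\{k\}}-P_S=\frac{\alpha_k}{b_k}(1-x)P_{\rm D}\,(w-\lambda_k),\qquad \dot z=\kappa P_{\rm D}(q-1).\tag{5}
$$
For $k-1\le s\le k$, let $y^{(s)}$ put weight $s-k+1$ on $S_k$ and the remaining weight on $S_{k-1}$. We call $\{y^{(s)}:0\le s\le n\}$ the *cutoff path*, and we denote the value of $q$ at $y^{(s)}$ by $Q(s)$. Then $Q(0)=Q(n)=r$ and $Q(k)=r/r_k$, where
$$
r_k=\frac{\epsilon\sum_{l\le k}a_l+(1-\epsilon)\sum_{l>k}a_l}{\epsilon\sum_{l\le k}d_l+(1-\epsilon)\sum_{l>k}d_l}.\tag{6}
$$
The *cooperation threshold* is $r_{\rm c}=\min_{1\le k<n}r_k$. We call $r$ *regular* if it differs from $r_1,\dots,r_{n-1}$.

**Proposition 2:**

1. There is an integer $1\le m<n$ such that $Q$ is strictly increasing on $[0,m]$, constant or strictly decreasing on $[m,m+1]$, and strictly decreasing thereafter. Every state satisfies $q\le Q(m)=r/r_{\rm c}$. If $r>r_{\rm c}$, the equation $Q(s)=1$ has exactly two solutions $s_-<m<s_+$.

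2. The Nash equilibria are the uncooperative equilibrium $E_0=(y^{(0)},0)$ and the states $(y^{(s)},x)$ for which $Q(s)=1$ and
$$
\frac{x}{1-x}=\lambda_k\ \text{ if }k-1<s<k,\qquad \frac{x}{1-x}\in[\lambda_k,\lambda_{k+1}]\ \text{ if }s=k .
$$

3. $E_0$ is asymptotically stable. If $r>r_{\rm c}$ is regular, there are exactly two other Nash equilibria, $E_+$ and $E_-$, located at $s_+$ and $s_-$. The cooperative equilibrium $E_+$ is asymptotically stable. The equilibrium $E_-$ is a hyperbolic saddle with one unstable direction.

### Proof of Proposition 2

#### Shape of $Q$

Equation (3) gives
$$
\frac{\partial q}{\partial b_k}=\frac{a_k(q-r\lambda_k)}{b_k^2\sum_l a_l/b_l},\qquad 
q-r\lambda_k=\frac{r\sum_{l\ne k}a_l(\lambda_l-\lambda_k)/b_l}{\sum_l a_l/b_l}.
$$
Only $b_k$ varies on the segment $[k-1,k]$, so $Q'$ has the constant sign of $Q-r\lambda_k$ there. This sign is positive for $k=1$ and negative for $k=n$. If it is nonpositive on segment $k$, then $Q(k)\le r\lambda_k<r\lambda_{k+1}$, and it is negative on segment $k+1$.

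Let $m$ be the last segment with a positive sign. Then $r\lambda_m<Q(m)\le r\lambda_{m+1}$. The sum $\sum_k a_k[r\lambda_k-Q(m)]/b_k$ has the sign of $q-Q(m)$. It is maximal at $y^{(m)}$, where it vanishes. This proves part 1.

#### Equilibria

If $x=1$, the buyer's only best reply is $S_n$. There $q=r<1$, so this state is not Nash. If $x=0$, the only best reply is $S_0$, and we obtain the strict equilibrium $E_0$. If $0<x<1$, sellers must be indifferent, so $q=1$ and $w=x/(1-x)$. By Eq. (5), a strategy is a best reply exactly when it includes all $k$ with $\lambda_k<w$ and excludes all $k$ with $\lambda_k>w$. This proves part 2.

#### Stability

At an equilibrium, each absent strategy contributes an eigenvalue proportional to its payoff minus the mean payoff. These eigenvalues are negative at $E_0$, and also at $E_\pm$ when $r$ is regular.

For $k-1<s_\pm<k$, the two remaining coordinates are $u=\log(y_{S_k}/y_{S_{k-1}})$ and $z$. By Eq. (5), the Jacobian in these coordinates is
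$$
\begin{pmatrix}A\,\partial_uq&A\\ \kappa P_{\rm D}\,\partial_uq&0\end{pmatrix},\qquad A=\frac{\alpha_k\lambda_k}{b_k}(1-x)P_{\rm D}>0 .
$$
At $E_+$ we have $\partial_uq<0$, so the trace is negative and the determinant is positive. At $E_-$ we have $\partial_uq>0$, so the determinant is negative. ∎

### Global convergence

Call an initial state *admissible* if $0<x<1$ and every cutoff strategy has positive frequency. Some condition of this kind is necessary, because Eq. (2) never introduces an absent strategy.

We measure the initial correlation between decisions at different scores by
$$
K=\max_k\ \max_{S,S'\not\ni k}\frac{y_{S\cup\{k\}}(0)\,y_{S'}(0)}{y_S(0)\,y_{S'\cup\{k\}}(0)},
$$
with $K=\infty$ if some strategy is absent. Put $\Lambda=\min\{K,(1-\epsilon)/\epsilon\}$.

**Proposition 3:** Let $0<r<1$, $0<\epsilon<1/2$, and $\kappa>0$, and let the likelihood ratios be distinct. Suppose that the initial state is admissible and that at least one of the following holds:

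- (a) $n=2$;
- (b) only cutoff strategies are present;
- (c) $\lambda_{k+1}>\Lambda^2\lambda_k$ for all $k<n$;
- (d) $r\le r_{\rm c}$.

Then the solution of Eq. (2) converges to a single Nash equilibrium.

The separation condition (c) holds for every rating system when $K=1$, that is, when decisions at different scores are initially independent. It therefore holds in a neighborhood of all such states, including the uniform distribution on the $2^n$ strategies. The proposition also covers the non-regular values of $r$, at which there is a continuum of equilibria.

The proof first shows that buyers approach the cutoff path exponentially fast. This does not yet exclude oscillation along the path. We exclude it with an energy function, which we use once after dividing it by a linearly growing quantity and once without division.

### Proof of Proposition 3

Positive constants $c$ and $L$ may depend on the parameters and the initial state, and may change from line to line. We write $f\approx g$ if $|f-g|\le Le^{-ct}$, and we put $f_+=\max\{f,0\}$.

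The quantities $P_{\rm C}$, $P_{\rm D}$, and $q$ are bounded, bounded away from zero, and Lipschitz in $t$. We use Barbalat's lemma in the following form: a Lipschitz function tends to zero if its integral over $[0,t]$ has a finite limit as $t\to\infty$.

#### Cumulative variables

Define
$$
X=\int_0^t xP_{\rm C},\qquad Y=\int_0^t(1-x)P_{\rm D},\qquad \sigma_k=X-\lambda_kY,\qquad u_k=\int_0^t\frac{\alpha_k}{b_k}\dot\sigma_k .
$$
Then $w=\dot X/\dot Y$. Equations (2) and (5) give the usual exponential-weights representation [9],
$$
y_S(t)\ \propto\ y_S(0)\exp\sum_{k\in S}u_k(t),\tag{7}
$$
and the identities
$$
\frac{d}{dt}\log x=\kappa(q-1)\dot Y,\qquad \frac{d}{dt}\log(1-x)=\kappa\Big(\frac1q-1\Big)\dot X.\tag{8}
$$

If the trajectory has a limit, the limit is Nash. Indeed, by Eq. (4), some cutoff strategy is a best reply at the limit. If it earned more than the mean there, its frequency would grow without bound. The same argument applies to C and D. It remains to prove convergence.

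We also note that $x\to0$ implies convergence to $E_0$, because then $w\to0$ and every $u_k\to-\infty$.

#### At or below the threshold

Assume (d). Then $q\le1$, so $z$ is nonincreasing. By the last remark, we may assume that $z$ has a finite limit $z_\infty$. Then $1-q$ is integrable. In
$$
\dot u_k=\frac{\alpha_k\dot Y}{b_k}\Big[(e^z-\lambda_k)-(1-q)e^z\Big],
$$
the prefactor lies between two positive constants. The first term in brackets eventually has one sign, and the second is integrable. Thus each $u_k$ has a limit in $[-\infty,\infty]$. This limit is $+\infty$ if $\lambda_k<e^{z_\infty}$ and $-\infty$ if $\lambda_k>e^{z_\infty}$. At most one index is left over, so $y$ converges by Eq. (7) and admissibility.

From now on, we assume that $r>r_{\rm c}$ and that (a), (b), or (c) holds.

#### Linear growth of $Y$

We have $u_k\ge\alpha_k(X-\lambda_kY/\epsilon)$. If all $u_k$ are large, then $y$ is close to $y^{(n)}$ and $q$ is close to $r$. Hence there is $L_0$ such that $1/q-1\ge c$ whenever $X\ge L_0(1+Y)$.

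Given $t$, let $t_0$ be the last time in $[0,t]$ at which $X\le L_0(1+Y)$. Equation (8) yields
$$
0\ge\log(1-x(t))\ge\log(1-x(0))-\kappa X(t_0)+\kappa c\,[X(t)-X(t_0)].
$$
Therefore $X(t)\le L(1+Y(t))$. Since $\dot X+\dot Y\ge r\epsilon$, we obtain
$$
Y(t)\ge ct-L.\tag{9}
$$

#### Sorting of buyers under condition (c)

Our next goal is
$$
\max\{u_k(t),-u_l(t)\}\ge ct-L\qquad(k<l).\tag{10}
$$
We choose functions $0<\beta_k<1$ such that $\beta_k(u_k)\le b_k\le\Lambda\beta_k(u_k)$. If $\Lambda=(1-\epsilon)/\epsilon$, take $\beta_k=\epsilon$.

If $\Lambda=K$, let $o_k=\min_{S\not\ni k}y_{S\cup\{k\}}(0)/y_S(0)$. By Eq. (7), the odds $p_k/(1-p_k)$ lie between $o_ke^{u_k}$ and $Ko_ke^{u_k}$. We can therefore take
$$
\beta_k(v)=\epsilon+(1-2\epsilon)\frac{o_ke^v}{1+o_ke^v}.
$$
In both cases, $U_k=\alpha_k^{-1}\int_0^{u_k}\beta_k(v)\,dv$ satisfies $\dot U_k=(\beta_k/b_k)(\dot X-\lambda_k\dot Y)$. Hence
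$$
X/\Lambda-\lambda_kY\le U_k\le X-\lambda_kY/\Lambda.\tag{11}
$$
For $k<l$, condition (c) gives $\Lambda U_k-U_l\ge(\lambda_l/\Lambda-\Lambda\lambda_k)Y\ge cY$. Since $U_k$ has the sign of $u_k$ and $|U_k|\le|u_k|/\alpha_k$, Eq. (10) follows from Eq. (9).

#### Sorting of buyers under conditions (a) and (b)

Through Eq. (7), we regard $p_k$ and $b_k$ as functions on $\mathbb R^n$. The derivative $\Gamma_{kl}=\partial p_k/\partial u_l$ is the covariance of $\mathbf 1_{k\in S}$ and $\mathbf 1_{l\in S}$. Define an auxiliary flow $v(\tau,t)$, $\tau\in\mathbb R$, by
$$
\partial_\tau v_k=\alpha_k/b_k(v),\qquad v(0,t)=u(t).
$$
Note that $\partial_\tau v_k\ge\alpha_k$. In this step, $p$, $b$, and $\Gamma$ are evaluated at $v$.

Put $\xi_k=b_k\,\partial_tv_k/\alpha_k$, so that $\xi_k(0,t)=\dot X-\lambda_k\dot Y$. Let
$$
R_{kl}=\frac{(1-2\epsilon)\Gamma_{kl}\alpha_l}{b_kb_l}.
$$
Differentiation gives $\partial_\tau\log b_k=\sum_lR_{kl}$ and $(b_k/\alpha_k)\,\partial_\tau\partial_tv_k=-\sum_lR_{kl}\xi_l$. Therefore
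$$
\partial_\tau\xi_k=\sum_{l\ne k}R_{kl}(\xi_k-\xi_l).\tag{12}
$$

We claim that $\int_{\mathbb R}|R_{kl}|\,d\tau\le L$ for $k\ne l$, uniformly in $t$. In case (b), $\Gamma_{kl}=\Gamma_{lk}=p_l(1-p_k)\ge0$ for $k\le l$. The integral is then at most the total increase of $\log b_k$, which is at most $\log[(1-\epsilon)/\epsilon]$. If (a) holds and (b) does not, all four strategies are present. Then $|\Gamma_{12}|\le\min\{p_2,1-p_2\}\le Le^{-|v_2|}$, and the claim follows from $\partial_\tau v_2\ge\alpha_2$. By Gronwall's inequality, $|\xi_k|\le L$.

The differences $\delta_k=\xi_k-\xi_{k+1}$ satisfy $-\partial_\tau\delta_k=\sum_iG_{ki}\delta_i$, where
$$
G_{ki}=\begin{cases}
\sum_{l\le i}(R_{kl}-R_{k+1,l}),&i<k,\\[2pt]
-\sum_{l>k}R_{kl}-\sum_{l\le k}R_{k+1,l},&i=k,\\[2pt]
\sum_{l>i}(R_{k+1,l}-R_{kl}),&i>k.
\end{cases}
$$
For $n=2$, there are no off-diagonal entries. In case (b), $p_k\ge p_{k+1}$ implies
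$$
\frac{p_k}{b_k}\ge\frac{p_{k+1}}{b_{k+1}},\qquad \frac{1-p_k}{b_k}\le\frac{1-p_{k+1}}{b_{k+1}},
$$
so the off-diagonal entries are nonnegative. This is the familiar criterion for stochastic monotonicity of a Markov chain [10]. Thus the $\delta_k$ stay nonnegative as $\tau$ decreases from 0. Since $\int|G_{kk}|\,d\tau\le L$, we obtain
$$
\delta_k(\tau,t)\ge e^{-L}\delta_k(0,t)\ge c\dot Y(t)\qquad(\tau\le0).\tag{13}
$$

If a strategy $S\ni k$ is present, then $S\cap\{1,\dots,k-1\}$ is a cutoff strategy under either (a) or (b). Comparing these two strategies in Eq. (7) gives
$$
p_k\le Le^{v_k}\quad\text{whenever }v_l\le0\text{ for all }l\ge k.\tag{14}
$$
Set $H_k=\epsilon v_k/\alpha_k-\tau$. Then $-Lp_k\le\partial_\tau H_k\le0$. By Eq. (14), the limit $\Phi_k(t)=\lim_{\tau\to-\infty}H_k(\tau,t)$ is finite, and $H_k\le\Phi_k$. Moreover, $\partial_tH_k=(\epsilon/b_k)\xi_k$, so Eq. (13) gives
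$$
\partial_t(H_k-H_{k+1})\ge c\dot Y-L(p_k+p_{k+1})\qquad(\tau\le0).
$$
Integrate in $t$ and let $\tau\to-\infty$. Dominated convergence and Eq. (9) yield
$$
\Phi_k(t)-\Phi_{k+1}(t)\ge ct-L.\tag{15}
$$

Fix $t$ so large that $\Phi_1>\dots>\Phi_n$, and let $\tau_k$ be the zero of $v_k(\cdot,t)$. From $H_k\le\Phi_k$ we obtain $\tau_k\ge-\Phi_k$. For $\tau\le-\Phi_k$, we thus have $v_l\le0$ for all $l\ge k$. Equation (14) then gives $\int_{-\infty}^{-\Phi_k}p_k\,d\tau\le L$. Hence $H_k(-\Phi_k,t)\ge\Phi_k-L$, which means $v_k(-\Phi_k,t)\ge-L$. It follows that $\tau_k\le-\Phi_k+L$.

Equation (15) now implies $\tau_l-\tau_k\ge ct-L$ for $k<l$. Therefore $-\tau_k$ or $\tau_l$ is at least $(ct-L)/2$. Since $u=v(0,t)$ and $\partial_\tau v_i\ge\alpha_i$ for every $i$, Eq. (10) follows.

#### Reduction to the cutoff path

The rest of the proof uses (a)–(c) only through Eq. (10). By that equation, for each large $t$ there is an index $i$ such that $u_l\ge ct-L$ for $l<i$ and $u_l\le-ct+L$ for $l>i$. Define
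$$
\hat p_k(v)=\frac{y_{S_k}(0)e^v}{y_{S_{k-1}}(0)+y_{S_k}(0)e^v}.
$$
Equation (7) shows that $y(t)\approx y^{(s)}$ with $s=i-1+\hat p_i(u_i)$, and that $p_k\approx\hat p_k(u_k)$ for every $k$.

The map $F_k(u)=\alpha_k^{-1}\int_0^u[\epsilon+(1-2\epsilon)\hat p_k(v)]\,dv$ is an increasing bi-Lipschitz bijection of $\mathbb R$, and $\frac d{dt}F_k(u_k)\approx\dot\sigma_k$. Hence $F_k(u_k)\approx\sigma_k+\omega_k$ for a constant $\omega_k$. Put
$$
g_k(\sigma)=\hat p_k\big(F_k^{-1}(\sigma+\omega_k)\big),\qquad f_k(\sigma)=Q\big(k-1+g_k(\sigma)\big).
$$
Then
$$
p_k\approx g_k(\sigma_k),\qquad q\approx Q(0)+\sum_k\big[f_k(\sigma_k)-Q(k-1)\big].\tag{16}
$$
Each $g_k$ increases strictly from 0 to 1. Each $f_k$ moves monotonically from $Q(k-1)$ to $Q(k)$ and approaches both limits exponentially fast.

#### Excursions below the saddle

Let $\rho=X/Y$, and fix $\lambda_m<\rho_1<\rho_2<\lambda_{m+1}$. We claim that
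$$
\int_0^\infty(q-1)_+\,dt<\infty\qquad\text{or}\qquad\int_{\{\rho\le\rho_2\}}(1-q)_+\,dt<\infty.\tag{17}
$$
Let $\gamma=X-\nu Y-\sigma^*$, with the following constants. If $i-1<s_-<i$, take $\nu=\lambda_i$ and define $\sigma^*$ by $f_i(\sigma^*)=1$. If $s_-=i$ is an integer, take $\nu=(\lambda_i+\lambda_{i+1})/2$ and $\sigma^*=0$. In both cases $0<\nu\le\lambda_m$, so $\gamma\le0$ implies $\rho\le\rho_2$ for large $t$.

When $\rho\le\rho_2$, the terms with $k>m$ in Eq. (16) are exponentially small. The other terms increase with $\sigma_k=\gamma+\sigma^*+(\nu-\lambda_k)Y$. At $\gamma=0$, their sum together with $Q(0)$ is $1+O(e^{-cY})$. Thus, for large $t$,
$$
q\le1+Le^{-ct}\ \text{ if }\gamma\le0,\qquad q\ge1-Le^{-ct}\ \text{ if }\gamma\ge0\text{ and }\rho\le\rho_2.\tag{18}
$$
If $\gamma<0$ for all large $t$, the first alternative in Eq. (17) holds. Otherwise, from some time on, the set $\{\gamma<0\}$ is a union of disjoint bounded intervals $(t_1,t_2)$ with $\gamma=0$ at both ends.

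On such an interval, $\dot\gamma(t_1)\le0\le\dot\gamma(t_2)$, so $w(t_1)\le\nu\le w(t_2)$. By Eq. (18), $|q-1|\le Le^{-ct_1}$ at both ends. Since $z=\log w-\log q$, we obtain $z(t_2)-z(t_1)\ge-Le^{-ct_1}$. Equations (5) and (18) now give
$$
J:=\int_{t_1}^{t_2}(1-q)_+\,dt\le Le^{-ct_1}.
$$
With $\Delta=t_2-t_1$, the Lipschitz continuity of $q$ also gives $J\le L\Delta(\Delta+e^{-ct_1})$. Use the first bound if $\Delta\ge e^{-ct_1/2}$ and the second otherwise. In both cases,
$$
J\le L\min\{\Delta,1\}e^{-ct_1/2}\le L\int_{t_1}^{t_2}e^{-ct/2}\,dt.
$$
These bounds are summable over the intervals. Together with Eq. (18), they prove the second alternative in Eq. (17).

#### Exclusion of large oscillations

Assume in this step that the second alternative in Eq. (17) holds. We show that
$$
\rho\le\rho_2\ \text{ for all large }t,\qquad\text{or}\qquad\rho\ge\rho_1\ \text{ for all large }t.\tag{19}
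$$
Let $j=\lceil s_+\rceil>m$, and define
$$
\psi_k=\begin{cases}f_k-Q(k),&k<j,\\ f_j-1,&k=j,\\ f_k-Q(k-1),&k>j,\end{cases}
\qquad W_k(\sigma)=-\int_0^\sigma\psi_k .
$$
Along the trajectory, $\psi_k$ and $W_k$ are evaluated at $\sigma_k$. Equation (16) becomes $q-1\approx\sum_k\psi_k$. Because $\psi_k$ approaches its limits exponentially fast, $|W_k+\sigma_k\psi_k|\le L$.

For $k>m$, the function $\psi_k$ is nonincreasing, and $\psi_k(-\infty)\ge0\ge\psi_k(+\infty)$. It is nonnegative if $k<j$ and nonpositive if $k>j$. Hence
$$
(\lambda_k-\lambda_j)\psi_k\le0,\qquad \sigma_k\psi_k\le L,\qquad W_k\ge-L\qquad(k>m).\tag{20}
$$

Take the entropy-type function $h(x)=-\log(1-x)-\lambda_j\log x>0$, which is standard for replicator equations [7], and define the energy
$$
V=h(x)/\kappa+\sum_kW_k .
$$
Equation (8) and the identity $1-1/q=(q-1)-(q-1)^2/q$ give
$$
\dot h/\kappa=(q-1)\dot\sigma_j-(q-1)^2\dot X/q .
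$$
Since $\dot W_k=-\psi_k\dot\sigma_k$, we obtain
$$
\dot V\approx-\frac{(q-1)^2}{q}\dot X+\dot Y\sum_k(\lambda_k-\lambda_j)\psi_k.\tag{21}
$$
The terms with $k\le m$ can be positive, so $V$ need not decrease. We therefore divide by $Y$. Using $-V\le\sum_k\sigma_k\psi_k+L$ and $\sigma_k+(\lambda_k-\lambda_j)Y=\sigma_j$, we find, for large $t$,
$$
\frac d{dt}\frac VY\le-\frac{(q-1)^2}{q}\frac{\dot X}{Y}+\frac{\dot Y}{Y^2}\Big(\sigma_j\sum_k\psi_k+L\Big)+Le^{-ct}.\tag{22}
$$

If $\rho\ge\rho_1$, then $\psi_k\approx0$ for $k\le m$, and Eq. (20) gives $\sigma_j\sum_k\psi_k\le L$. If $\rho<\rho_1$, then $-Lt\le\sigma_j<0$, so $\sigma_j\sum_k\psi_k\le Lt(1-q)_++L$. By Eq. (9) and our assumption, the last two terms of Eq. (22) are bounded above by an integrable function. Also, $V/Y$ is bounded below, because $h>0$ and $|W_k|\le Lt$. Consequently,
$$
\int_1^\infty(q-1)^2\,\frac{\dot X}{Y}\,dt<\infty.\tag{23}
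$$

When $\rho_1\le\rho\le\rho_2$, we have $q\approx Q(m)>1$. Since $\dot\rho\le\dot X/Y$, each sufficiently late passage of $\rho$ from $\rho_1$ to $\rho_2$ contributes at least $\frac12(Q(m)-1)^2(\rho_2-\rho_1)$ to Eq. (23). There are only finitely many such passages, which proves Eq. (19).

#### Convergence of sellers

Suppose first that $(q-1)_+$ or $(1-q)_+$ is integrable. Then $z$ has a limit in $[-\infty,\infty]$ by Eq. (5), so $x$ converges.

Otherwise, Eqs. (17) and (19) imply that $\rho\ge\rho_1$ for all large $t$. For $k\le m$, we then have $\sigma_k\to\infty$ and $\psi_k\approx0$, and $W_k$ converges. By Eqs. (20) and (21), $V$ is bounded below and
$$
\dot V\le-(q-1)^2\dot X/q+Le^{-ct}.
$$
Therefore $V$ converges, $h(x)$ is bounded, and $(q-1)^2\dot X$ is integrable. Boundedness of $h$ gives $\dot X\ge c$, so $q\to1$ by Barbalat's lemma.

Every limit point of $y(t)$ now lies on the cutoff path and satisfies $q=1$ and $p_m=1$. Thus $y\to y^{(s_+)}$. By Eq. (16), $\sigma_k\to\infty$ for $k<j$ and $\sigma_k\to-\infty$ for $k>j$. If $s_+<j$, then $\sigma_j$ has a finite limit. If $s_+=j$, then $\sigma_j\to\infty$ and $\psi_j(+\infty)=0$.

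Whenever $\sigma_k$ has an infinite limit, $\psi_k$ thus vanishes exponentially at that end. Hence every $W_k$ converges, and so does $h(x)$. The limit set of $x(t)$ is connected, and $h$ takes each value at most twice. Therefore $x$ converges in this case too.

#### Convergence of buyers

The limit of $x$ is not 1, because $\dot Y\to0$ would contradict Eq. (9). If it is 0, the trajectory converges to $E_0$. Otherwise $z$ has a finite limit, and Barbalat's lemma applied to $\dot z$ gives $q\to1$. The limit set of $y(t)$ is then a connected subset of $\{y^{(s_-)},y^{(s_+)}\}$, so it is one point. ∎

### Binary reputations

For the model of Eq. (1), we recover the threshold of [4],
$$
r_{\rm c}=\frac{\mu(1-\epsilon)+(1-\mu)\epsilon}{c_1(1-\epsilon)+c_2\epsilon}.
$$
Proposition 3(a) applies whenever Buy, Disc, NoBuy, C, and D are present. It thus covers the interiors of both state spaces simulated in [4], with and without AntiDisc.

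If $r<r_{\rm c}$, the limit is $E_0$. The same holds in the excluded case $\theta=0$, where $q=r$ identically and so $x\to0$. If $r=r_{\rm c}$, the limit is $E_0$ or one of the singular equilibria of [4], in which all buyers are Disc. If $r>r_{\rm c}$, the limit is $E_0$ or one of the following two states.

| Equilibrium | Buyers | Fraction of Disc | Fraction of C |
|---|---|---|---|
| $E_+$ | Disc and Buy | $\dfrac{(1-\epsilon)(1-r)}{(1-2\epsilon)(1-\mu-rc_2)}$ | $\dfrac{c_1}{c_1+\mu}$ |
| $E_-$ | Disc and NoBuy | $\dfrac{\epsilon(1-r)}{(1-2\epsilon)(rc_1-\mu)}$ | $\dfrac{c_2}{c_2+1-\mu}$ |

In [4], the mixture of Disc and NoBuy is rejected because a shift of the population toward either strategy favors that strategy. This argument shows instability. No individual gains by deviating from $E_-$, so it is a Nash equilibrium in the usual sense.

### Longer memory

Keep the raters of Eq. (1), with $\theta>0$, but let the record consist of the latest $N$ ratings. Let score $k$ mean that $k-1$ of them are bad. Then $a$ and $d$ are binomial distributions with parameters $\mu$ and $c_1$, and
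$$
\frac{\lambda_{k+1}}{\lambda_k}=\frac{c_1(1-\mu)}{c_2\mu}>1 .
$$
Proposition 3(b) gives convergence from admissible states with cutoff buyers, for every $N$. If this ratio exceeds $[(1-\epsilon)/\epsilon]^2$, Proposition 3(c) gives convergence from every admissible state, with all $2^{N+1}$ strategies allowed. For $\theta=1$, this condition is $\mu<\epsilon$. It includes the values $\mu=0.02$ and $\epsilon=0.1$ used in [4].

Equation (6) shows that $r_{\rm c}>\epsilon/(1-\epsilon)$ for every rating system. Long memory approaches this bound. Indeed, for $k=\lceil N(\mu+c_1)/2\rceil$, the law of large numbers gives $\sum_{l\le k}a_l\to1$ and $\sum_{l\le k}d_l\to0$. Hence $r_{\rm c}\to\epsilon/(1-\epsilon)$ as $N\to\infty$, for any fixed $\theta>0$ and $\mu<1/2$.

### Attractive basins

Let $r>r_{\rm c}$ be regular. Fix the set of strategies present, and consider admissible states satisfying (a), (b), or (c). By Propositions 2 and 3, such a state lies outside the open basins of $E_0$ and $E_+$ exactly when its trajectory converges to $E_-$.

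The unstable direction of $E_-$ involves only cutoff strategies, so it lies in the face under consideration. By the stable manifold theorem, the states attracted to $E_-$ lie in a countable union of smooth hypersurfaces of that face. Therefore almost every such state converges to $E_0$ or $E_+$. In particular, the basin boundary computed in Fig. 4 of [4] consists, in the interior of the prism, of trajectories that converge to $E_-$.

We now compare the two basins for binary reputations.

**Proposition 4:** Let $n=2$. Fix $0<r<1$, $\kappa>0$, and an initial state containing all four buyer strategies and both seller strategies. There is $\eta>0$ such that the trajectory converges to $E_+$ whenever $a_2,d_1,\epsilon\le\eta$. In particular, in the model of Eq. (1) with $\theta=1$, the relative volume of the basin of $E_+$ tends to one as $(\mu,\epsilon)\to(0,0)$.

### Proof of Proposition 4

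The constants below do not depend on $a$, $d$, or $\epsilon$. Since $K<\infty$, the derivation of Eq. (11) applies with $K$ in place of $\Lambda$, whether or not (c) holds. It gives
$$
\int_0^{u_1}\beta_1\ge(1-2\epsilon)\Big(\frac{a_1X}K-d_1Y\Big),\qquad 
\int_0^{u_2}\beta_2\le(1-2\epsilon)\Big(a_2X-\frac{d_2Y}K\Big).\tag{24}
$$
Put $b_0=\frac34\,o_1/(e+o_1)$ and require $\eta\le rb_0/8$. Then $a_1,d_2\ge7/8$, and $\beta_1(v)\ge b_0$ for $v\ge-1$. Whenever $b_1\ge b_0$ and $b_2\le rb_0/4$, Eq. (3) gives
$$
q\ge\frac{rd_2}{b_2/b_1+a_2}>2.\tag{25}
$$
This applies at $y^{(1)}$, so $r>r_{\rm c}$.

Let $[0,t^*)$ be the maximal interval on which $u_1>-1$. On it, $b_1\ge b_0$. Since $p_2\le Ko_2e^{u_2}$ and $\beta_2<1$, Eq. (24) provides a constant $L_1$ such that $Y\ge L_1(1+X)$ implies $b_2\le rb_0/4$.

For $t<t^*$, let $t_0$ be the last time in $[0,t]$ at which $Y\le L_1(1+X)$. Equations (8) and (25) give
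$$
0\ge\log x(t)\ge\log x(0)-\kappa Y(t_0)+\kappa[Y(t)-Y(t_0)].
$$
Thus $Y\le L_2(1+X)$ on $[0,t^*)$, where $L_2=2L_1-\kappa^{-1}\log x(0)$.

Require further that $\eta L_2<\min\{b_0,1/(2K)\}$. Then Eq. (24) gives $\int_0^{u_1}\beta_1\ge-\eta L_2>-b_0$. If $u_1$ reached $-1$, this integral would be at most $-b_0$. Hence $t^*=\infty$, and Eq. (9) gives $\liminf X/Y\ge1/L_2$.

By Proposition 3, the trajectory converges. Its limit has $x<1$, so $X/Y$ tends to the limiting value of $w$. This value is 0 at $E_0$, and it is $\lambda_1\le2\eta<1/L_2$ at $E_-$. The limit is therefore $E_+$.

For $\theta=1$, we have $a_2=d_1=\mu$. The statement about volume follows by dominated convergence. ∎

## Discussion

We have proved that the model of Masuda and Nakamura [4] has no periodic or chaotic long-run behavior from admissible initial states. In the bistable regime, almost every such market settles at one of their two stable equilibria, and the exceptional markets settle at a third equilibrium. Under the conditions of Proposition 3, the same description holds for any number of scores when $r$ is regular. Convergence does not follow merely from the roles being fixed, as the cycles in the trust game of [5] show. Unlike the analysis in [6], it allows buyers to adapt gradually and lets their purchases determine how fast reputations change.

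The use of $X/Y$ was suggested by two earlier results. Hofbauer, Sorin, and Viossat [9] related time averages of replicator dynamics to best-response dynamics, and Berger [11] proved that fictitious play approaches equilibrium in nondegenerate $2\times n$ games. Those results concern matrix games and time averages. Here the payoffs are nonlinear in the state, and the state itself converges. The damping term in Eq. (21) arises because $q$ governs both the sellers' incentive and the proportion of honest transactions that buyers encounter.

Some cases remain open. For $n\ge3$ and $r>r_{\rm c}$, we have not decided whether convergence can fail when non-cutoff strategies are present and condition (c) is violated. We have not treated general systems with tied likelihood ratios. We have also retained three assumptions of [4]: records equilibrate faster than strategies evolve, rating is costless and independent of the buyer's strategy, and sellers do not condition their action on their own score.
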